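\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{THEO}{Theorem}[section]
\newtheorem{ALGO}[THEO]{Algorithm}
\newtheorem{CORO}[THEO]{Corollary}
\newtheorem{LEMM}[THEO]{Lemma}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\square$\par\medskip}

\newcommand{\ip}[2]{\langle #1 \mid #2 \rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\SMAT}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}

\begin{document}

{\Large\bf\noindent Lower complexity bounds using a soft running minimum for box-constrained monotone variational inequalities\par}

\vspace{0.3cm}
\noindent Claude. Autonomous unpublished manuscript.

\vspace{0.3cm}
\noindent{\bf Abstract:}

We study monotone variational inequalities on the box $O\preceq X\preceq I$ of symmetric $n\times n$ matrices, for maps that are $L$-Lipschitz from the spectral norm to the nuclear norm. If the map is the gradient of a convex function, a feasible direction method reaches accuracy $\epsilon$ with $O(L/\epsilon)$ evaluations for every $n$. We prove that general monotone maps are harder by a factor of nearly $n$. For $L/n\le\epsilon\le cL/\log^4(4n)$, where $c>0$ is an absolute constant, the deterministic oracle complexity is $nL/\epsilon$ up to a factor $O(\log^4 n)$. Any bound independent of $n$ must be at least $\exp(\Omega((L/\epsilon)^{1/4}))$, and this also holds for randomized methods that query feasible points. The same construction shows that the optimal deterministic rate after $k$ evaluations on an $\ell_r$ ball of dimension larger than $k$, for fixed $2\le r<\infty$, is $Lk^{-2/r}$ up to logarithms. The main tool is a monotone replacement for the subgradient of a maximum of $K$ numbers. It has Lipschitz constant $O(\log^4K)$, yet it ignores all entries that come after the largest one and lie at least $1/(8K)$ below it.

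\vspace{0.2cm}
\noindent{\bf Keywords:}\newline
Variational inequality, Semidefinite programming, Box constraint, Oracle complexity

\noindent{\bf AMS Classification:}\newline
90C22 Semidefinite programming, 90C33 Complementarity problems and variational inequalities, 90C60 Abstract computational complexity.

\section{Introduction}

The subject of this paper is a variational inequality with a semidefinite box constraint,
\begin{equation}\label{eq:VI}
\mbox{find}\quad X^*\in\FC\quad\mbox{such that}\quad \ip{F(X^*)}{X-X^*}\ge0\quad\mbox{for all } X\in\FC .
\end{equation}
Here $\FC:=\{X\in\SMAT^n: O\preceq X\preceq I\}$, and $\SMAT^n$ is the space of symmetric matrices of order $n$ with the trace inner product. The map $F:\SMAT^n\to\SMAT^n$ is monotone and Lipschitz continuous:
\begin{equation}\label{eq:class}
\ip{F(X)-F(Y)}{X-Y}\ge0,\qquad \|F(X)-F(Y)\|_*\le L\|X-Y\|_2 ,
\end{equation}
where $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. The spectral norm is determined by the box itself, since its unit ball is $\FC-\FC$. A Lipschitz constant defined in this way does not change when a general box $A\preceq X\preceq B$ with $A\prec B$ is converted into $\FC$ by a Cholesky factor of $B-A$.

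When $F=\nabla f$, (\ref{eq:VI}) is the first-order optimality condition of the box-constrained semidefinite program (SDP) $\min\{f(X):X\in\FC\}$, and monotonicity means that $f$ is convex. Maps that are not gradients arise in complementarity problems and in games with matrix strategies; see, for example, \cite{MYF}. The restriction to diagonal matrices gives the vector box $[0,1]^n$ with the $\ell_\infty$ norm. We measure the error of $X\in\FC$ by
\begin{equation}\label{eq:gap}
\gap(X):=\max_{Y\in\FC}\ip{F(Y)}{X-Y}\ \le\ \max_{Y\in\FC}\ip{F(X)}{X-Y}.
\end{equation}
The right-hand side is the optimality measure $-\underline f(X)$ of \cite{KY,XU}. The inequality follows from monotonicity, so our lower bounds hold for both measures.

For box-constrained SDPs, Xu, Sun and Qi~\cite{XU} used a feasible direction (Frank--Wolfe) method. Komatsu and Yamashita~\cite{KY} extended the boundary distance scaling of Coleman and Li~\cite{CL} to matrices. The iteration counts that they report for their method show little growth between $n=50$ and $n=10000$. For the feasible direction method, such behavior can be proved. If $f$ is convex and $\nabla f$ satisfies (\ref{eq:class}), the step lengths $2/(k+2)$ give, by \cite[Theorem~1]{JAGGI},
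\begin{equation}\label{eq:FW}
\gap(X^k)\le f(X^k)-\min_{\FC}f\le\frac{2L}{k+2}
\end{equation}
after $k\ge1$ gradient evaluations. Both search directions are computed from $X$ and $\nabla f(X)$ alone, so they remain meaningful for any map $F$. This leads to the question of this paper. Is there a search direction, based on the boundary distance or on anything else, that retains a bound like (\ref{eq:FW}) for all monotone maps?

The feasible direction method for variational inequalities has been studied since Hammond~\cite{HAMMOND}; see Harks~\cite{HARKS} for recent work on polytopes. The standard method with a complexity bound is the extragradient, or mirror-prox, method~\cite{KORP,NEM04}. It needs $O(nL/\epsilon)$ evaluations on $\FC$. A better prox-function does not remove the factor $n$, because a function that is $1$-strongly convex in the $\ell_\infty$ norm has range $\Omega(n)$ on the box~\cite{ST}. However, this is only a limitation of one algorithm. Sherman~\cite{SHERMAN} overcame it for explicitly given bilinear games between a box and a simplex, and the rate of mirror-prox is not optimal for matrix games either~\cite{KOS}. The lower bounds that we know for the class (\ref{eq:class}) come from bilinear problems in Euclidean space~\cite{OX} and from smooth convex minimization~\cite{GN}. None of them exceeds the order $L/\epsilon$.

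In this paper, we answer the question in the negative. Put $c:=2^{-28}$.
\begin{enumerate}[(i)]
\item For $n\ge2$ and $L/n\le\epsilon\le cL/\log^4(4n)$, the number of evaluations that the best deterministic method needs to guarantee $\gap\le\epsilon$ lies between
\[
\frac{c\,nL}{16\,\epsilon\log^4(4n)}\qquad\mbox{and}\qquad\frac{nL}{4\epsilon}+2
\]
(Theorem~\ref{th:box}). Hence the extragradient method is optimal among deterministic methods in this range, up to logarithms.
\item A number of evaluations that suffices for all $n$ must be at least $\exp(\Omega((L/\epsilon)^{1/4}))$ as $L/\epsilon\to\infty$. This holds for deterministic methods and for randomized methods that query points of $\FC$ (Corollary~\ref{co:free}).
\item On the unit $\ell_r$ ball of dimension larger than $k$, with $2\le r<\infty$ fixed, the best error that a deterministic method can guarantee with $k$ evaluations is $Lk^{-2/r}$ up to a factor $O(\log^4k)$ (Theorem~\ref{th:lr}). Here $L$ is the Lipschitz constant from $\ell_r$ to its dual. For convex minimization, the corresponding rate in the objective value is $Lk^{-1-2/r}$~\cite{GN}.
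\end{enumerate}
The lower bounds remain valid if each evaluation also returns the whole Jacobian. The constant $c$ is very small, so these results describe growth rates and not the behavior at practical sizes.

The closest earlier work is that of Guzm\'an and Nemirovski~\cite{GN}. They take the resisting oracle of Nemirovsky and Yudin~\cite{NY}, which builds a maximum of $K$ affine functions with offsets of order $1/K$, and they smooth this maximum. The smoothing must not reveal the later pieces, and this costs a Lipschitz constant of order at least $K$. We keep their resisting oracle and replace the smoothing. Our new ingredient is a monotone map that hides the later pieces equally well with a Lipschitz constant of only $O(\log^4K)$.

We construct this map in Section~\ref{sec:map} and prove its properties in Section~\ref{sec:prop}. Section~\ref{sec:results} derives the complexity bounds, and Section~\ref{sec:conc} lists the questions that remain.

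\subsection{Notation and preliminaries}

Logarithms are natural, $\one$ is the vector of ones, and a probability vector is a nonnegative vector whose entries sum to one.

It is convenient to treat $\SMAT^n$ and $\Real^n$ together. Let $\EE$ be a finite-dimensional space with an inner product $\ip{\cdot}{\cdot}$, a norm $\|\cdot\|$ that need not be Euclidean, and the dual norm $\|\cdot\|_*$. We write $\MC(L)$ for the class of monotone maps $F:\EE\to\EE$ with $\|F(X)-F(Y)\|_*\le L\|X-Y\|$. For a compact convex set $\CC\subset\EE$, we define $\gap$ by (\ref{eq:gap}) with $\CC$ in place of $\FC$. On $\SMAT^n$, the norm is always the spectral norm.

A method knows $\CC$ and $L$, and it learns about $F$ through a {\it local oracle}. An evaluation at $X$ returns $F(X)$, possibly with further information, and two maps that coincide on a neighborhood of $X$ give the same answer. A deterministic method with $k$ evaluations chooses each query point in $\EE$ as a function of the previous answers, and after $k$ answers it outputs a point of $\CC$. We regard its rules as defined for every sequence of answers. A method that stops earlier can be padded with idle queries. A randomized method may also use a random seed independent of $F$.

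We use Hoeffding's inequality in the following form. For independent uniform signs $\sigma_i$ and real numbers $a_i$ with $\sum_ia_i^2\le v$,
\begin{equation}\label{eq:hoeff}
\Pr\Big(\Big|\sum_i\sigma_ia_i\Big|>\delta\Big)\le2\exp\big(-\delta^2/(2v)\big).
\end{equation}

\section{A selection map using a soft running minimum}\label{sec:map}

We want a map that assigns to a vector $y$ a probability vector supported on its nearly largest entries, with a strong preference for early indices. The following observation motivates the construction. Let $x_j>0$ be the distance from $y_j$ to a level just above $\max_iy_i$, and let $m_j=\min\{m_{j-1},x_j\}$ with $m_0=1$. The increments $m_j-m_{j-1}$ form a monotone map of $x$, essentially because $\sum_ju_j(u_j-u_{j-1})\ge0$ whenever $u_0=0$. Related triangular operators occur in Gossez's example on nonreflexive spaces~\cite{GOSSEZ}. These increments vanish after the position of the minimum, as we wish, but their Lipschitz constant from $\ell_\infty$ to $\ell_1$ grows linearly with the dimension.

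Smoothing the minimum over a fixed width would spread weight to later indices. We therefore use a width proportional to the current value $m_{j-1}$. This creates error terms in the monotonicity inequality, and we absorb them by replacing $m_j$ with a slightly concave power $m_j^b$.

Fix an integer $K\ge2$, and define
\begin{equation}\label{eq:par}
R:=\log(16K),\quad \theta:=e^{-R}=\frac1{16K},\quad b:=1-\frac1R,\quad \eta:=\frac1{24R^2},\quad\tau:=\frac{\eta}{R}.
\end{equation}
Then $R>3$, $\eta<1/200$, $\tau<\eta/3$ and $\theta^b=e\theta$. We smooth $\max\{s,0\}$ by
\[
\varphi(s):=\begin{cases}
0&\mbox{if } s\le-\eta,\\[2pt]
\tau\left(\dfrac{s+\eta}{\tau+\eta}\right)^{R+1}&\mbox{if } -\eta\le s\le\tau,\\[8pt]
s&\mbox{if } s\ge\tau .
\end{cases}
\]

\begin{LEMM}\label{le:phi}
The function $\varphi$ is continuously differentiable and has the following properties.
\begin{enumerate}[(a)]
\item $0\le\varphi'(s)\le1$ and $\varphi(s)\ge\max\{s,0\}$. Each of $\varphi(s)$ and $\varphi'(s)$ is positive exactly when $s>-\eta$.
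\item If $-\eta\le s\le\tau$, then $0\le\varphi(s)-s\le\eta$ and $\varphi(s)\le\tau\varphi'(s)$.
\item $\varphi'(s)\le e\varphi(s)/\tau+\theta$ for all $s$.
\end{enumerate}
\end{LEMM}

\begin{pf}
On $[-\eta,\tau]$, put $\rho:=(s+\eta)/(\tau+\eta)\in[0,1]$. Since $\tau+\eta=(R+1)\tau$, we have $\varphi'=\rho^R$ and $\varphi=\tau\rho\,\varphi'$. Thus the values and the derivatives of the three pieces match. The function $\varphi(s)-s$ is nonincreasing, and it equals $\eta$ at $s=-\eta$ and $0$ at $s=\tau$. This gives (a) and (b). Property (c) is clear outside $[-\eta,\tau]$. Inside, $\rho\ge1/e$ implies $\varphi'\le e\varphi/\tau$, and $\rho\le1/e$ implies $\varphi'\le e^{-R}=\theta$.
\end{pf}

Let $1\le t\le K$. For $x\in(0,\infty)^t$, we set $m_0:=1$ and, for $j=1,\ldots,t$,
\begin{equation}\label{eq:rec}
s_j:=\log\frac{m_{j-1}}{x_j},\qquad m_j:=m_{j-1}e^{-\varphi(s_j)},\qquad w_j:=m_{j-1}^b-m_j^b .
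\end{equation}
These are continuously differentiable functions of $x_1,\ldots,x_j$. We call $m_j$ the {\it soft running minimum}. Lemma~\ref{le:phi}(a) gives
\begin{equation}\label{eq:min}
0<m_j\le\min\{m_{j-1},x_j\},\qquad w_j\ge0,\qquad w_j>0\iff x_j<e^{\eta}m_{j-1}.
\end{equation}

We record the derivatives of (\ref{eq:rec}). A dot denotes the directional derivative with respect to $x$ along a vector $z\in\Real^t$. Put
\[
\varphi_j:=\varphi(s_j),\qquad\kappa_j:=\varphi'(s_j),\qquad u_j:=\frac{\dot m_j}{m_j},\qquad v_j:=\frac{z_j}{x_j}-u_{j-1}.
\]
Then $u_0=0$ and $\dot s_j=-v_j$, so that
\begin{align}
u_j&=u_{j-1}+\kappa_jv_j=(1-\kappa_j)u_{j-1}+\kappa_j\frac{z_j}{x_j},\label{eq:u}\\
\dot w_j&=b\left((m_{j-1}^b-m_j^b)u_{j-1}-m_j^b\kappa_jv_j\right).\label{eq:wdot}
\end{align}

The next lemma fixes the level from which the distances $x_j$ are measured.

\begin{LEMM}\label{le:level}
For each $y\in\Real^t$, there is exactly one number $\xi(y)>\max_jy_j$ such that $m_t(\xi(y)\one-y)=\theta$. The function $\xi$ is continuously differentiable, and $\nabla\xi(y)$ is a probability vector.
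\end{LEMM}

\begin{pf}
Solving (\ref{eq:u}), we obtain
\[
\frac{\partial m_t}{\partial x_j}=\frac{m_t}{x_j}\,\kappa_j\prod_{i=j+1}^t(1-\kappa_i)\ge0 .
\]
If $m_t<1$, then some $\kappa_j$ is positive, and the partial derivative is positive for the last such $j$. Hence $\xi\mapsto m_t(\xi\one-y)$ is nondecreasing, and its derivative is positive wherever its value is less than $1$. By (\ref{eq:min}), it tends to $0$ as $\xi$ decreases to $\max_jy_j$, and it equals $1$ for $\xi\ge\max_jy_j+e^\eta$. It therefore takes the value $\theta$ exactly once. The implicit function theorem gives $\nabla\xi=\nabla m_t/\ip{\one}{\nabla m_t}$.
\end{pf}

We can now define the selection maps $p^t:\Real^t\to\Real^t$. All of $p^1,\ldots,p^K$ use the same parameters (\ref{eq:par}).

\medskip
\noindent\hrulefill
\begin{ALGO}\label{al:p}{\rm The selection map $p^t$
\begin{enumerate}[Step 1:]
\item Given $y\in\Real^t$, find the level $\xi(y)$ of Lemma~\ref{le:level}, and set $x:=\xi(y)\one-y$.
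\item Compute $w=(w_1,\ldots,w_t)$ from $x$ by (\ref{eq:rec}).
\item Output $p^t(y):=w/(1-e\theta)$.
\end{enumerate}}
\end{ALGO}
\noindent\hrulefill
\medskip

Since $\sum_jw_j=1-m_t^b=1-e\theta$, the output is a probability vector. It is a continuously differentiable function of $y$.

\section{Properties of the selection map}\label{sec:prop}

We first prove that $p^t$ is monotone. We then bound its Lipschitz constant and determine which entries of $y$ it depends on.

\subsection{Monotonicity}

The proof bounds each term of the Jacobian form from below by the increment of a nonnegative quantity. This is a storage function argument in the sense of Willems~\cite{WILLEMS}.

\begin{LEMM}\label{le:mono}
For all $x\in(0,\infty)^t$ and $z\in\Real^t$, it holds that $-\sum_{j=1}^t\dot w_jz_j\ge0$.
\end{LEMM}

\begin{pf}
For $0\le j\le t$, define
\[
c_j:=\frac12-\frac{j\eta^2}{K}\in\Big[\frac12-\eta^2,\frac12\Big],\qquad V_j:=c_j\,m_j^{1+b}u_j^2 .
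\]
We have $V_0=0$ and $V_t\ge0$. It is therefore enough to show that
\[
Q_j:=m_j^{-(1+b)}\Big(-\frac{\dot w_jz_j}{b}-V_j+V_{j-1}\Big)\ge0\qquad(j=1,\ldots,t).
\]
Fix $j$, and abbreviate $u:=u_{j-1}$, $v:=v_j$, $\kappa:=\kappa_j$ and
\[
\alpha:=e^{(1+b)\varphi_j}-1,\qquad\beta:=e^{b\varphi_j}-1,\qquad\omega:=\frac{x_j}{m_j}=e^{\varphi_j-s_j}.
\]
Equation (\ref{eq:wdot}) reads $-\dot w_j=b\,m_j^b(\kappa v-\beta u)$. We also have $z_j=\omega m_j(u+v)$ and $u_j=u+\kappa v$. Consequently,
\begin{align}
Q_j&=\omega(\kappa v-\beta u)(u+v)-c_j(u+\kappa v)^2+c_{j-1}(1+\alpha)u^2\label{eq:Q}\\
&=q_1u^2+q_2uv+q_3v^2,\nonumber
\end{align}
where
\[
q_1=\frac{\eta^2}{K}+c_{j-1}\alpha-\omega\beta,\qquad q_2=\kappa(\omega-2c_j)-\omega\beta,\qquad q_3=\kappa(\omega-c_j\kappa).
\]
We distinguish the three pieces of $\varphi$.

\medskip
\noindent[$s_j\le-\eta$] Here $\kappa=\alpha=\beta=0$, so $Q_j=\eta^2u^2/K\ge0$.

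\medskip
\noindent[$-\eta<s_j<\tau$] Lemma~\ref{le:phi}(b) gives $1\le\omega\le e^\eta$ and $\varphi_j\le\tau\kappa\le\tau$. Hence $q_3\ge\kappa/2$ and
\[
0\le\omega\beta\le e^{\eta+\tau}\,b\varphi_j\le(1+2\eta)\,b\varphi_j\le2\eta\kappa .
\]
In addition, $0\le\omega-2c_j\le e^\eta-1+2\eta^2\le2\eta$. Thus $q_2$ is the difference of two numbers in $[0,2\eta\kappa]$, and $|q_2|\le2\eta\kappa$. From $\alpha\ge(1+b)\varphi_j$, we obtain
\begin{align*}
q_1&\ge\frac{\eta^2}{K}+\Big(\big(\tfrac12-\eta^2\big)(1+b)-(1+2\eta)b\Big)\varphi_j\\
&\ge\frac{\eta^2}{K}+\Big(\frac1{2R}-3\eta\Big)\varphi_j\ \ge\ \frac{\eta^2}{K}+\frac{\varphi_j}{4R}.
\end{align*}
On the other hand, Lemma~\ref{le:phi}(c) and $\eta^2/\tau=1/(24R)$ give
\[
2\eta^2\kappa\le\frac{e\,\varphi_j}{12R}+\frac{\eta^2}{8K}\le q_1 .
\]
Therefore $q_1,q_3\ge0$ and $4q_1q_3\ge4\eta^2\kappa^2\ge q_2^2$, which proves $Q_j\ge0$.

\medskip
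\noindent[$s_j\ge\tau$] Here $\kappa=\omega=1$, $\varphi_j\ge\tau$ and $u_j=u+v$. Equation (\ref{eq:Q}) becomes
\[
Q_j=(1-c_j)u_j^2-e^{b\varphi_j}u\,u_j+c_{j-1}e^{(1+b)\varphi_j}u^2 .
\]
This form is nonnegative if $4(1-c_j)c_{j-1}e^{(1-b)\varphi_j}\ge1$. We have
\[
4(1-c_j)c_{j-1}\ge4(1-c_j)c_j\ge1-4\eta^4,\qquad e^{(1-b)\varphi_j}\ge1+\frac{\tau}{R}=1+24\eta^2,
\]
and $(1-4\eta^4)(1+24\eta^2)\ge1$.
\end{pf}

\begin{THEO}\label{th:mono}
For $1\le t\le K$ and $y,y'\in\Real^t$, it holds that $\ip{p^t(y)-p^t(y')}{y-y'}\ge0$.
\end{THEO}

\begin{pf}
Let $x:=\xi(y)\one-y$ and $x':=\xi(y')\one-y'$. The segment between them lies in $(0,\infty)^t$. Integrating Lemma~\ref{le:mono} along it, we get $\ip{w(x)-w(x')}{x-x'}\le0$. The entries of $w(x)$ and of $w(x')$ have the same sum, so the multiples of $\one$ do not contribute to this inner product. Hence $\ip{w(x)-w(x')}{y-y'}\ge0$.
\end{pf}

\subsection{Lipschitz continuity and locality}

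Put $\Lambda:=800R^4=800\log^4(16K)$.

\begin{THEO}\label{th:sel}
For $1\le t\le K$, the map $p^t$ has the following properties.
\begin{enumerate}[(a)]
\item $\|p^t(y)-p^t(y')\|_1\le\Lambda\|y-y'\|_\infty$ for all $y,y'\in\Real^t$.
\item If $p^t_j(y)>0$, then $y_j>\max_iy_i-2$.
\item If $y\in\Real^K$ satisfies $y_j\le\max_{i\le t}y_i-\frac1{8K}$ for all $j>t$, then
\[
p^K(y)=\big(p^t(y_1,\ldots,y_t),0,\ldots,0\big).
\]
\end{enumerate}
\end{THEO}

\begin{pf}
(a) We differentiate with respect to $y$ along a direction of $\ell_\infty$ norm at most $1$. By Lemma~\ref{le:level}, the point $x=\xi(y)\one-y$ moves along a direction $z$ with $\|z\|_\infty\le2$. By (\ref{eq:min}), $|z_j/x_j|\le2/m_j$. Since $m_j$ is nonincreasing in $j$, induction on the convex combination (\ref{eq:u}) shows that $|u_j|\le2/m_j$, and then $|v_j|\le4/m_j$.

We also have $m_{j-1}^b-m_j^b\le m_{j-1}^b\varphi_j$. Moreover, $m_j\ge m_t=\theta$ implies $m_j^{b-1}\le\theta^{b-1}=e$. Substitution into (\ref{eq:wdot}) gives
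\[
|\dot w_j|\le e\,(2\varphi_j+4\kappa_j).
\]
The choice of the level means that $\sum_j\varphi_j=-\log m_t=R$. Lemma~\ref{le:phi}(c) then yields
\[
\sum_j\kappa_j\le\frac{eR}{\tau}+K\theta=24eR^4+\frac1{16}.
\]
Therefore $\|\dot w\|_1\le96e^2R^4+2eR+e/4\le710R^4$. Since $1-e\theta\ge0.9$, the directional derivative of $p^t$ has $\ell_1$ norm at most $800R^4$.

(b) If $w_j>0$, then (\ref{eq:min}) gives $\xi(y)-y_j=x_j<e^\eta<2$. The claim follows from $\xi(y)>\max_iy_i$.

(c) Let $\xi$ be the level of $(y_1,\ldots,y_t)$, and put $x:=\xi\one-y\in\Real^K$. Then $m_t(x)=\theta$. For $j>t$, the assumption gives $x_j>1/(8K)=2\theta>e^\eta\theta$. By (\ref{eq:min}) and induction, $w_j=0$ and $m_j=\theta$ for all $j>t$. In particular, $m_K(x)=\theta$. By the uniqueness in Lemma~\ref{le:level}, $\xi$ is also the level of $y$, and the formula follows.
\end{pf}

\section{Complexity results}\label{sec:results}

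\subsection{A general lower bound}

Fix a compact convex set $\CC\subset\EE$, a point $X^0\in\CC$ and numbers $h,L>0$. Given $G_1,\ldots,G_K\in\EE$ with $\|G_j\|_*\le1$, we define
\begin{equation}\label{eq:F}
y_j(X):=\frac{\ip{G_j}{X-X^0}}{h}-\frac jK,\qquad
F^t(X):=\frac{Lh}{\Lambda}\sum_{j=1}^tp^t_j\big(y_1(X),\ldots,y_t(X)\big)\,G_j .
\end{equation}
The map $F^t$ is continuously differentiable, and it involves only $G_1,\ldots,G_t$. It is monotone by Theorem~\ref{th:mono}, because $\ip{G_j}{X-Y}=h(y_j(X)-y_j(Y))$. Since $|y_j(X)-y_j(Y)|\le\|X-Y\|/h$, Theorem~\ref{th:sel}(a) shows that $F^t\in\MC(L)$.

\begin{LEMM}\label{le:hard}
Suppose that $X^1,\ldots,X^{K-1}\in\EE$ and $X^K,Z\in\CC$ satisfy
\begin{align}
\ip{G_j}{X^t-X^0}&\le\ip{G_t}{X^t-X^0}+\frac{h}{2K}&&(1\le t<j\le K),\label{eq:c1}\\
\ip{G_K}{X^K-X^0}&\ge-\frac hK,\label{eq:c2}\\
\ip{G_j}{Z-X^0}&=-8h&&(1\le j\le K).\label{eq:c3}
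\end{align}
Then $F^K=F^t$ on a neighborhood of $X^t$ for each $t$. For the map $F^K$, it holds that $\gap(X^K)>Lh^2/\Lambda$.
\end{LEMM}

\begin{pf}
Condition (\ref{eq:c1}) gives $y_j(X^t)\le y_t(X^t)-1/(2K)$ for $j>t$. The assumption of Theorem~\ref{th:sel}(c) thus holds at all points near $X^t$, which proves the first claim.

Let $Y:=(X^K+Z)/2\in\CC$. We have $y_K(X^K)\ge-1-1/K$ and $y_K(Z)=-9$, so $y_K(Y)\ge-5-1/(2K)$. By Theorem~\ref{th:sel}(b), every index $j$ with a positive weight in $F^K(Y)$ satisfies $y_j(Y)>-7-1/(2K)$. Since $y_j(Z)\le-8-1/K$, such an index satisfies $\ip{G_j}{Y-Z}>h$. The weights sum to one, and therefore
\[
\gap(X^K)\ge\ip{F^K(Y)}{X^K-Y}=\ip{F^K(Y)}{Y-Z}>\frac{Lh^2}{\Lambda}.
\]
\end{pf}

We say that $\CC$ has {\it $K$ free coordinates of width $\gamma>0$} if there are $X^0\in\CC$ and $A_1,\ldots,A_K\in\EE$ with $\|A_i\|_*\le1$ that have the following property. For every $\sigma\in\{-1,1\}^K$, some $Z\in\CC$ satisfies $\ip{A_i}{Z-X^0}=\gamma\sigma_i$ for all $i$.

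\begin{THEO}\label{th:general}
Suppose that $\CC$ has $K\ge2$ free coordinates of width $\gamma$. For every deterministic method with $K-1$ evaluations of a local oracle, there is a map in $\MC(L)$ for which the output $X^K$ satisfies
\[
\gap(X^K)>\frac{L\gamma^2}{51200\,\log^4(16K)} .
\]
\end{THEO}

\begin{pf}
We use the resisting oracle of \cite{NY,GN} with $h:=\gamma/8$. For $t=1,\ldots,K$, let $X^t$ be the point that the method produces from the first $t-1$ answers. Among the indices not yet used, choose $i$ with the largest value of $|\ip{A_i}{X^t-X^0}|$. Set $G_t:=\pm A_i$, with the sign chosen so that $\ip{G_t}{X^t-X^0}\ge0$. If $t<K$, answer the query according to $F^t$.

This choice guarantees (\ref{eq:c1}) and (\ref{eq:c2}). The definition of free coordinates provides $Z\in\CC$ with (\ref{eq:c3}). By Lemma~\ref{le:hard} and the locality of the oracle, all the answers are those of $F^K$. Thus the method outputs $X^K$ on $F^K$, and $\gap(X^K)>L\gamma^2/(64\Lambda)$.
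\end{pf}

For example, any $K\le n$ diagonal entries are free coordinates of width $1/2$ in $\FC$, with $X^0=I/2$. The same holds for the entries of a vector in $[0,1]^n$. On both boxes, a deterministic method with fewer than $n$ evaluations cannot guarantee an error of $L/(204800\log^4(16n))$.

This example also shows why we had to leave the class of gradient maps. If gradient maps with values in the probability vectors satisfied Theorems~\ref{th:mono} and~\ref{th:sel} with some constant $\Lambda$, then the proof above and (\ref{eq:FW}) would give $L/(256\Lambda)<2L/(K+1)$, that is, $\Lambda>(K+1)/512$.

\subsection{Deterministic methods}

To obtain the product of $n$ and $L/\epsilon$, we need more than $n$ free coordinates, and we find them among the off-diagonal entries. We combine a random choice of signs with the Sauer--Shelah lemma, a device familiar from Elton's theorem~\cite{ELTON}.

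\begin{LEMM}\label{le:free}
Let $n\ge2$, and let $d$ be an integer with $1\le d\le n$. Then $\FC$ has $K$ free coordinates of width $1/(16\sqrt d)$ for some $K$ with $\max\{2,nd/8\}\le K\le n^2$.
\end{LEMM}

\begin{pf}
Let $S\in\SMAT^d$ have independent uniform signs in its $N:=d(d+1)/2$ upper triangular positions. For a unit vector $a$, the number $a^TSa$ is a linear combination of these signs, and the squares of the coefficients sum to at most $2$. By (\ref{eq:hoeff}), $\Pr(|a^TSa|>4\sqrt d)\le2e^{-4d}$. There is a set of at most $9^d$ unit vectors over which the maximum of $|a^TSa|$ is at least $\|S\|_2/2$ for every $S\in\SMAT^d$ \cite[Lemmas~5.2 and~5.4]{VERSHYNIN}. Since $2(9e^{-4})^d<1/2$, more than $2^{N-1}$ symmetric sign matrices satisfy $\|S\|_2\le8\sqrt d$.

The Sauer--Shelah lemma~\cite{SAUER,SHELAH} states that a subset of $\{-1,1\}^N$ with more than $\sum_{i<\ell}\binom Ni$ elements realizes all $2^\ell$ sign patterns on some $\ell$ positions. For $\ell:=\lceil N/2\rceil$, this sum is at most $2^{N-1}$. Hence there are $\ell$ positions on which every sign pattern extends to a symmetric sign matrix of norm at most $8\sqrt d$.

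We place $\lfloor n/d\rfloor$ disjoint $d\times d$ blocks on the diagonal and take these $\ell$ positions in each block. The total number $K=\lfloor n/d\rfloor\ell$ satisfies the stated bounds. The entry in position $(k,l)$ is represented by the matrix $(e_ke_l^T+e_le_k^T)/2$, where $e_k$ is the $k$th unit vector, and this matrix has nuclear norm $1$. With $X^0=I/2$, every sign pattern is realized by a matrix
\[
Z=\frac12I+\frac1{16\sqrt d}\,\mathrm{diag}\big(S_1,\ldots,S_{\lfloor n/d\rfloor},O\big),\qquad\|S_i\|_2\le8\sqrt d,
\]
and this matrix belongs to $\FC$.
\end{pf}

The upper bounds come from the standard analysis of the mirror-prox method~\cite{NEM04}. We include it to make the constants and the case $r>2$ explicit.

\begin{LEMM}\label{le:upper}
For $F\in\MC(L)$ and $k\ge1$, a deterministic method with $2k$ evaluations of $F$ attains $\gap\le nL/(8k)$ on $\FC$. On the unit ball of $(\Real^n,\|\cdot\|_r)$ with $2\le r<\infty$, such a method attains $\gap\le2^rLk^{-2/r}$.
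\end{LEMM}

\begin{pf}
For a differentiable convex function $\psi$, let $B(Y,X):=\psi(Y)-\psi(X)-\ip{\nabla\psi(X)}{Y-X}$. Given $\lambda>0$, let $P(X,G)$ minimize $\lambda\ip{G}{Y}+B(Y,X)$ over $Y\in\CC$. The optimality condition for $X^+=P(X,G)$ is
\[
\lambda\ip{G}{X^+-Y}\le B(Y,X)-B(Y,X^+)-B(X^+,X)\qquad(Y\in\CC).
\]
For $i=0,\ldots,k-1$, set $Y^i:=P(X^i,F(X^i))$ and $X^{i+1}:=P(X^i,F(Y^i))$. We add the condition for $X^{i+1}$ at $Y$ and the condition for $Y^i$ at $X^{i+1}$. With monotonicity and the Lipschitz bound, this gives
\[
\lambda\ip{F(Y)}{Y^i-Y}\le\lambda\ip{F(Y^i)}{Y^i-Y}\le B(Y,X^i)-B(Y,X^{i+1})+\delta_i,
\]
where $\delta_i:=\lambda L\|Y^i-X^i\|\,\|X^{i+1}-Y^i\|-B(Y^i,X^i)-B(X^{i+1},Y^i)$. The average of the points $Y^i$ thus has gap at most $(\max_{Y\in\CC}B(Y,X^0)+\sum_i\delta_i)/(\lambda k)$.

On $\FC$, take $\psi(X)=\ip XX/2$, $X^0=I/2$ and $\lambda=1/L$. Then $B(Y,X^0)\le n/8$. The spectral norm is at most the Frobenius norm, so $\delta_i\le0$.

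On the $\ell_r$ ball, take $\psi(X)=\|X\|_r^r$, $X^0=0$ and $\lambda L=2^{1-r}k^{2/r-1}$. Then $B(Y,X^0)\le1$. Clarkson's inequality $\psi(\frac{X+Y}2)+\psi(\frac{X-Y}2)\le\frac12(\psi(X)+\psi(Y))$ and the convexity of $\psi$ give $B(Y,X)\ge2^{1-r}\|Y-X\|_r^r$. If $D$ is the larger of the two distances in $\delta_i$, then $\delta_i\le2^{1-r}(k^{2/r-1}D^2-D^r)$. This is nonpositive for $D\ge k^{-1/r}$, and it is at most $2^{1-r}/k$ otherwise. Hence the gap is at most $(2^{r-1}+1)Lk^{-2/r}$.
\end{pf}

We now obtain the main result. Let $\mathcal N(n,L,\epsilon)$ be the least number of evaluations of a given local oracle with which a deterministic method guarantees $\gap\le\epsilon$ on $\FC$ for all maps satisfying (\ref{eq:class}).

\begin{THEO}\label{th:box}
Let $c=2^{-28}$, $n\ge2$ and $0<\epsilon\le cL/\log^4(4n)$. Then
\[
\frac n{16}\min\left\{n,\ \frac{cL}{\epsilon\log^4(4n)}\right\}\ \le\ \mathcal N(n,L,\epsilon)\ \le\ \frac{nL}{4\epsilon}+2 .
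\]
If in addition $\epsilon\ge L/n$, the minimum equals its second term, and the two bounds differ by a factor $O(\log^4n)$.
\end{THEO}

\begin{pf}
The upper bound is Lemma~\ref{le:upper} with $k=\lceil nL/(8\epsilon)\rceil$.

For the lower bound, let $d$ be the integer part of the minimum in the statement. The minimum is at least $1$, so $1\le d\le n$ and $d$ is at least half of the minimum. Take $K$ from Lemma~\ref{le:free}. Since $\log(16K)\le2\log(4n)$, Theorem~\ref{th:general} shows that every deterministic method with $K-1$ evaluations has, on some map,
\[
\gap>\frac{L}{256\,d\cdot51200\cdot16\log^4(4n)}\ge\frac{cL}{d\log^4(4n)}\ge\epsilon .
\]
Hence $\mathcal N(n,L,\epsilon)\ge K\ge nd/8$.
\end{pf}

\begin{THEO}\label{th:lr}
Let $2\le r<\infty$ and $n>k\ge2$. On the unit ball of $(\Real^n,\|\cdot\|_r)$, let $\epsilon_k$ be the infimum of the errors that deterministic methods with $k$ evaluations of a local oracle guarantee over $\MC(L)$. Then
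\[
\frac{L\,(k+1)^{-2/r}}{51200\,\log^4(16(k+1))}\ \le\ \epsilon_k\ \le\ 2^rL\lfloor k/2\rfloor^{-2/r}.
\]
\end{THEO}

\begin{pf}
The first $K=k+1$ entries are free coordinates of width $K^{-1/r}$ with $X^0=0$. The two bounds follow from Theorem~\ref{th:general} and Lemma~\ref{le:upper}.
\end{pf}

\subsection{Randomized methods}

The resisting oracle uses the fact that the method is deterministic. Against a randomized method, we hide each $G_j$ by random signs on a long block, as in \cite{DG}. This requires a larger dimension.

\begin{THEO}\label{th:random}
Let $K\ge2$ and $n\ge5000K^3\log(16K)$. For every randomized method that makes $K-1$ evaluations of a local oracle at points of $\FC$, there is a map satisfying (\ref{eq:class}) for which the output $X^K$ has
\[
\gap(X^K)>\frac{L}{204800\,\log^4(16K)}
\]
with probability at least $0.99$.
\end{THEO}

\begin{pf}
Put $d:=\lfloor n/K\rfloor\ge4096K^2R$, and choose $K$ disjoint sets of $d$ diagonal positions. Let $G_j$ be the diagonal matrix with independent uniform entries $\pm1/d$ on the $j$th set and zeros elsewhere. Then $\|G_j\|_*=1$. Take $X^0=I/2$ and $h=1/16$. The matrix $Z:=X^0-\frac d2\sum_jG_j$ lies in $\FC$ and satisfies (\ref{eq:c3}).

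We run the method and answer its $t$th query according to $F^t$. Let $X^1,\ldots,X^K$ be the queries and the output. The point $X^t$ is a function of the seed and of $G_1,\ldots,G_{t-1}$, so it is independent of $G_j$ for $j\ge t$. The diagonal entries of $X^t-X^0$ lie in $[-1/2,1/2]$. By (\ref{eq:hoeff}) with $v=1/(4d)$,
\[
\Pr\Big(|\ip{G_j}{X^t-X^0}|>\frac h{4K}\Big)\le2\exp\Big(-\frac d{2048K^2}\Big)\le2e^{-2R}=\frac1{128K^2}\qquad(j\ge t).
\]
With probability at least $127/128$, none of these at most $K^2$ events occurs. In that case (\ref{eq:c1}) and (\ref{eq:c2}) hold. Lemma~\ref{le:hard} then shows that the run coincides with the run on $F^K$ with the same seed, and that $\gap(X^K)>L/(256\Lambda)$. By averaging, there is a fixed choice of $G_1,\ldots,G_K$ for which this happens with probability at least $127/128$ over the seed.
\end{pf}

\begin{CORO}\label{co:free}
Suppose that
\[
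K:=\left\lfloor\frac1{16}\exp\Big(\frac1{22}(L/\epsilon)^{1/4}\Big)\right\rfloor\ge2 .
\]
If $n\ge K$, a deterministic method needs at least $K$ evaluations to guarantee $\gap\le\epsilon$ on $\FC$ under (\ref{eq:class}). If $n\ge5000K^3\log(16K)$, the same holds for a randomized method that queries points of $\FC$ and succeeds with probability larger than $0.01$ on every map.
\end{CORO}

\begin{pf}
Since $22^4>204800$, we have $L/(204800\log^4(16K))\ge\epsilon$. We apply Theorem~\ref{th:general} to $K$ diagonal entries with $\gamma=1/2$ for the first claim, and Theorem~\ref{th:random} for the second.
\end{pf}

In particular, if an extension of the feasible direction method or of the boundary distance method is deterministic, and it guarantees $\gap\le L\,g(k)$ after $k$ evaluations for all $n$ and all maps satisfying (\ref{eq:class}), then $g(k)=\Omega(1/\log^4k)$.

\section{Conclusions and Future Directions}\label{sec:conc}

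We determined the deterministic oracle complexity of Lipschitz monotone variational inequalities on the semidefinite box, up to a factor $O(\log^4n)$, for $L/n\le\epsilon\le cL/\log^4(4n)$. The independence of $n$ in the bound (\ref{eq:FW}) for convex box-constrained SDPs is therefore not a consequence of monotonicity and Lipschitz continuity alone. The selection map of Algorithm~\ref{al:p} does not depend on the feasible set, and Theorem~\ref{th:general} applies to any set with many free coordinates.

Several questions remain. Our bound for randomized methods is only of order $(n/\log n)^{1/3}$, and we do not know whether randomization can improve on $nL/\epsilon$ by a power of $n$. We also do not know the smallest possible growth of $\Lambda$, which governs the exponent $1/4$ in Corollary~\ref{co:free}. The lower bounds concern the whole class (\ref{eq:class}), and we make no claim for subclasses such as affine maps or maps with a uniformly Lipschitz Jacobian. Finally, it would be interesting to know whether a search direction built from the boundary distance, as in \cite{KY}, attains the upper bound of Theorem~\ref{th:box} for monotone maps.

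\end{document}
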